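# Learning Without Monotonicity in Mean Field Games of Controls: Dispersed Memories, 1/f Noise and an Application to Trade Crowding

Claude

*Autonomous unpublished manuscript*

## Abstract

Cardaliaguet and Lehalle showed that traders who average their past observations learn the equilibrium of a liquidation game when the permanent impact is small. We show that their procedure can diverge when the impact is large. We then give a mechanism under which such averaging converges with no smallness, monotonicity or potential assumption.

The mechanism has two ingredients. The memory lengths of the agents are spread over many orders of magnitude. The mean field is perturbed by a Gaussian noise of arbitrarily small fixed amplitude, whose variance is spread over the same time scales (a 1/f noise). The game needs a bounded Lipschitz best response and a Lipschitz coupling, which must be smoothing in infinite dimension. The crowd then tracks, day by day and from any bounded initial beliefs, the unique equilibrium of a one-day game in which each agent knows the part of the noise that is slower than his memory. With unbiased observations and horizons from 1 to $N$ days, the long-run error is $O((\log N)^{-1/2})$, and this order is optimal. The error tends to zero when the longest horizon grows like the number of days played.

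For optimizing agents, the limit is an approximate correlated equilibrium of the noiseless game. As the noise vanishes, it tends to the Nash equilibrium in monotone games, and to the global maximizer of the potential, when unique, in potential games. The results apply to trade crowding with bounded trading speeds and any permanent impact.

## 1 Introduction

A dealing desk with a large order has to balance the cost of trading fast against the risk of trading slowly [1]. Its best schedule depends on how the price will drift during the day, and this drift is produced by other desks solving the same problem. Cardaliaguet and Lehalle [6] modeled this loop as a Mean Field Game (MFG, see [20, 21]) in which the agents interact through their controls.

No desk computes the equilibrium of such a game. In [6] the game is therefore repeated. Each trader keeps a weighted average of past flows, with weights and measurement errors of his own, and responds optimally to it. For weights of order $1/n$ and a small permanent impact, the crowd learns the equilibrium. Learning in general MFGs of controls is left there for future work.

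The underlying question is whether equilibrium is a sensible prediction for an arbitrary crowd. The classical positive answers use a structure of the game. One is a potential [5], a case recently extended by Meynard [27] to MFGs of controls with common noise. Another is monotonicity [17, 28]. Delarue and Vasileiadis [13] dispense with both by adding a common noise, but their model is linear-quadratic in the individual state and control, and the noise has to be tilted anew at every round.

Without structure, two things go wrong. Beliefs can spiral away from a unique equilibrium, and we show that this happens in the model of [6] itself. When there are several equilibria, the outcome depends on the initial beliefs.

We remove both obstacles by changing the time scales of the model. The agents still do nothing but average. They are ranked by $a\in[0,1]$, and agent $a$ remembers about $N^{1-a}$ days. The mean field receives a Gaussian perturbation of size $\sigma>0$, whose variance is shared evenly among the same horizons. Let $B$ be the best response to a forecast, and let $G$ map the mean field to the quantity being forecast. Our main result, Theorem 3.2, states that on each late day the forecasts of the crowd are within $O((\log N)^{-1/2})$ of the solution $Y$ of

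$$
Z_a=\int_0^aB(Y_b)\,db+\sigma W_a,\qquad Y_a=\mathbb E\big[G(Z_1)\mid W_b,\ b\le a\big].
$$

Here $W_a$ is the part of that day's noise which is slower than the memory of agent $a$. This is a forward-backward system in which *the rank of the agent plays the role of time*. A 1/f noise is a Brownian motion in this variable, and for this reason the system has exactly one solution. On the game we assume only that $B$ is bounded and Lipschitz, and that $G$ is Lipschitz on a space that carries the noise.

The limit is a Bayes–Nash equilibrium with nested information. We do not claim that it is always close to a Nash equilibrium of the noiseless game. Indeed, there are games whose only Nash equilibrium is unstable for every choice of non-summable weights (Section 5; compare [18]). We prove that it is close to Nash for small $\sigma$ in monotone games and in potential games with a unique global maximizer. In the second case the crowd finds this maximizer from any bounded initial beliefs, whereas fictitious play can rest at any equilibrium. Our constants grow very fast as $\sigma\to0$, so the limit $N\to\infty$ is always taken first.

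Several ideas come from earlier work. Nondegenerate noise makes forward-backward systems well posed [11, 24], restores uniqueness in MFGs [12, 14], and selects equilibria as it vanishes [9]. In the MFG papers the noise acts along the time variable of the game. Selection by small perturbations is also the theme of global games [7] and of stochastic stability [3]. Separating time scales is a standard tool [4], and unequal adaptation speeds are known to affect the stability of learning [19, 22, 25]. A continuum of time scales, each with its own frozen Gaussian field, appears non-rigorously in Sompolinsky's theory of spin glasses [29]. Finally, calibrated forecasting brings the empirical frequencies of play to the *set* of correlated equilibria of any finite game [15]. Here plain averages bring the play of each single day to one identified equilibrium.

Section 2 presents the trading model. Section 3 contains the general theorem and its proof, and Section 4 the vanishing noise limit. Section 5 shows what fails without each ingredient. The Appendix checks the assumptions for the trading model and for second order MFGs.

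## 2 Learning the Price Within the Crowd

### 2.1 Modeling a repeated liquidation

We use the model of [6] with two restrictions: trading speeds are bounded, and each schedule is fixed at the open. A trader with initial inventory $Q_0$ chooses a speed $\nu_t\in[-\bar\nu,\bar\nu]$ on $[0,T]$ and holds $Q_t=Q_0+\int_0^t\nu_s\,ds$. If $z$ is the net order flow of the day, the price follows

$$
dS_t=\alpha z(t)\,dt+\sigma_0\,d\mathsf W_t, \tag{1}
$$

where $\alpha>0$ is the permanent impact and the Brownian motion $\mathsf W$ is drawn independently each day. Up to the term $Q_0S_T$, which he does not control, the trader earns

$$
\int_0^T\nu_t(S_T-S_t)\,dt-\kappa\int_0^T\nu_t^2\,dt-\phi\int_0^TQ_t^2\,dt-AQ_T^2. \tag{2}
$$

Here $\kappa>0$. The type $(Q_0,\phi,A)$, with $\phi,A\ge0$, has an arbitrary distribution.

The trader only needs a forecast $y\in L^2(0,T)$ of the curve $t\mapsto S_T-S_t$. We denote by $B(y)$ the optimal schedule against $y$, averaged over types. We also set $G(z)(t)=\alpha\int_t^Tz(s)\,ds$.

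### 2.2 A continuum of horizons

**The memories.** Each trader has a rank $a$, uniform in $[0,1]$ and independent of his type. Let $\lambda^a_n=N_n^{a-1}$, where $N_n$ is the longest horizon on day $n$. We have two regimes in mind: *fixed horizons*, $N_n=N\ge3$, and *growing horizons*, $N_n=n+3$. After observing the price $S^n$ of day $n$, a trader of rank $a$ sets

$$
y^a_{n+1}=(1-\pi^a_n)\,y^a_n+\pi^a_n\,(S^n_T-S^n_\cdot). \tag{3}
$$

The weight $\pi^a_n\in(0,1]$ is deterministic and lies within a fixed factor of $\lambda^a_n$. This is the recursion of [6, Section 4.2], integrated in $t$, for traders who see only the price.

**The exogenous flow.** The flow of day $n$ is

$$
z_n=\mu_n+\sigma W^n_1,\qquad \mu_n=\int_0^1B(y^a_n)\,da.
$$

The term $\sigma W^n_1$ stands for non-strategic orders. Within the day it is a white noise on $[0,T]$. Across days it is a sum of independent autoregressive components, one for each horizon:

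$$
dW^{n+1}_a=(1-\lambda^a_n)\,dW^n_a+\sqrt{1-(1-\lambda^a_n)^2}\;d\widetilde W^{n+1}_a. \tag{4}
$$

The differentials are in $a$, and $W^0,\widetilde W^1,\widetilde W^2,\dots$ are independent cylindrical Brownian motions on $L^2(0,T)$. Each $W^n$ is again such a Brownian motion.

With fixed horizons, $(W^n_1)_n$ is stationary, and its spectral density is of order $1/(f\log N)$ for $1/N\le f\le1$. With growing horizons this band widens over time. Aggregation of this kind is a classical source of long memory [16], and real order flows do have long memory [23]. We use the 1/f spectrum as an idealization.

### 2.3 What the crowd learns

Consider a single day with a Brownian motion $W$ in a filtration $(\mathcal G_a)_{a\in[0,1]}$, and suppose that the traders of rank $a$ know $\mathcal G_a$. The payoff (2) is linear in the price, so each trader responds to its conditional expectation. The equilibrium conditions are

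$$
Z_a=\int_0^aB(Y_b)\,db+\sigma W_a,\qquad Y_a=\mathbb E[G(Z_1)\mid\mathcal G_a]. \tag{5}
$$

We call a progressively measurable solution $(Z,Y)$ a *nested equilibrium*.

**Proposition 2.1.** *Let $\alpha>0$, $\sigma>0$ and $\sigma_0\ge0$ be arbitrary. Take growing horizons and deterministic initial forecasts, bounded in $L^2(0,T)$. Then (5) with $W=W^n$ has a unique solution $(Z^n,Y^n)$, and*

$$
\mathbb E\int_0^1|y^a_n-Y^n_a|_{L^2}^2\,da+\mathbb E|z_n-Z^n_1|_{L^2}^2\le\frac{C}{\log(n+3)}.
$$

*If moreover $4A\ge\alpha$ for every trader, the noiseless game has a unique equilibrium flow $\mu^*$, and*

$$
\limsup_n\big(\mathbb E|\mu_n-\mu^*|^2_{L^2}\big)^{1/2}\le\frac{\alpha T}{2\sqrt2\,\kappa}\,\sigma.
$$

This is deduced from the general results in Appendix A. It has two readings.

**Stylized Fact 1 (The crowd forgets where it started).** *Two copies of this market with the same exogenous flow end up trading in the same way, even if their initial forecasts and their weights differ.*

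**Stylized Fact 2 (Forecasts form a martingale across horizons).** *In the limit, a trader's forecast is the conditional expectation of the realized price move, given this forecast and those of all slower traders.*

## 3 A General Model of Learning in Mean Field Games of Controls

Actions and forecasts now belong to a separable Hilbert space $V$, with norm $|\cdot|$. The noise lives in a Hilbert space $H$ that contains $V$ densely. We assume that the embedding is Hilbert–Schmidt, and we scale $|\cdot|_H$ so that its Hilbert–Schmidt norm is at most 1. Then $|v|_H\le|v|$. In finite dimension one takes $H=V$ with a rescaled norm.

By a Brownian motion we mean a cylindrical Brownian motion on $V$, indexed by $a\in[0,1]$. Its paths are continuous in $H$, and $\mathbb E|\int h\,dW|_H^2\le\int h^2$ for deterministic scalar $h$. We write $\|\cdot\|$ and $\|\cdot\|_H$ for the norms of $L^2(\Omega;V)$ and $L^2(\Omega;H)$.

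The days carry a filtration $(\mathcal F_n)$, and $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. The Brownian motions $W^n$ are adapted and follow (4), with $\widetilde W^{n+1}$ measurable for $\mathcal F_{n+1}$ and independent of $\mathcal F_n$. The crowd evolves by

$$
z_n=\int_0^1B_a(y^a_n)\,da+\sigma W^n_1,\qquad
y^a_{n+1}=(1-\pi^a_n)\,y^a_n+\pi^a_n\big(G(z_n)+\varepsilon^a_{n+1}\big). \tag{6}
$$

All data are jointly measurable. We assume the following for some $L\ge1$ and $\varepsilon\ge0$.

1. The best responses $B_a:V\to V$ are bounded by $L$ and $L$-Lipschitz.
2. The coupling $G:H\to V$ is $L$-Lipschitz, and $|G(0)|\le L$.
3. The rates $\lambda^a_n,\pi^a_n\in(0,1]$ are deterministic. For a nondecreasing sequence $N_n\ge3$,
$$
\lambda^b_n\ge N_n^{\,b-a}\lambda^a_n\quad(a\le b),\qquad L^{-1}\lambda^a_n\le\pi^a_n\le L\lambda^a_n.
$$
4. The initial beliefs are $\mathcal F_0$-measurable and the measurement errors are adapted, with
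$$
\|y^a_0\|\le L,\qquad\|\varepsilon^a_{n+1}\|\le L,\qquad\|\mathbb E_n\varepsilon^a_{n+1}\|\le\varepsilon.
$$

The dependence of $B_a$ on $a$ allows preferences to be correlated with memory. From now on (5) is read with $B_b(Y_b)$ in place of $B(Y_b)$, and $(\mathcal G_a)$ satisfies the usual conditions. In this section $C$ denotes constants that depend only on $L$ and $\sigma$.

**Theorem 3.1 (Unique equilibrium).** *Let $\sigma>0$ and let Assumptions 1 and 2 hold. For every filtration $(\mathcal G_a)$ and every $(\mathcal G_a)$-Brownian motion $W$, system (5) has exactly one solution. This solution is a function of $W$ alone, and the function does not depend on the filtration.*

**Theorem 3.2 (Convergence of learning).** *Let $\sigma>0$ and let Assumptions 1–4 hold. Let $(Z^n,Y^n)$ be the nested equilibrium associated with $W^n$, and set*

$$
\mathcal D_n=\Big(\int_0^1\|y^a_n-Y^n_a\|^2\,da\Big)^{1/2}+\|z_n-Z^n_1\|.
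$$

*Then, for all $0\le n_0\le n$,*

$$
\mathcal D_n\le C\Big[\frac1{\sqrt{\log N_{n_0}}}+\varepsilon+\exp\Big(-\frac1{2L}\sum_{j=n_0}^{n-1}\lambda^0_j\Big)\Big]. \tag{7}
$$

The difference $z_n-Z^n_1$ lies in $V$ because the noise cancels. With fixed horizons and $n_0=0$, the last term is $e^{-n/(2LN)}$. With growing horizons, the choice $n_0=\lfloor\sqrt n\rfloor$ gives

$$
\mathcal D_n\le C\big(\varepsilon+(\log(n+3))^{-1/2}\big).
$$

The law of $(Z^n,Y^n)$ does not depend on $n$. So when $\varepsilon=0$, one family of weights, chosen without knowledge of the game, makes the daily play converge in law in every game satisfying Assumptions 1 and 2.

The main difficulty is that $a\mapsto y^a_n$ is not adapted to $W^n$: slow agents have also observed the fast noise. Stochastic calculus in $a$ therefore does not apply to the learning process. We use it only to build a decoupling field, and then compare the crowd with the equilibrium path by path.

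### 3.1 The decoupling field

Let $u:[0,1]\times H\to V$ be Borel and uniformly Lipschitz in its second variable. For $a\in[0,1]$, $z\in H$ and a continuous path $w$ in $H$, the equation

$$
\zeta_s=z+\int_a^sB_b(u_b(\zeta_b))\,db+\sigma(w_s-w_a),\qquad s\in[a,1], \tag{8}
$$

has a unique solution. We set $(\mathcal Tu)_a(z)=\mathbb E\,G(\zeta_1)$, where $w$ is a Brownian motion.

**Lemma 3.3.** *The map $\mathcal T$ has a fixed point $U$ such that $|U_a(z)-G(z)|\le C$ and $|U_a(z)-U_a(z')|\le C|z-z'|_H$.*

*Proof.* Put $K=L(L+\sigma)$ and $\theta=2K^2L^2/\sigma^2$. We first show that

$$
|(\mathcal Tu)_a(z)-(\mathcal Tu')_a(z')|\le L|z-z'|_H+\Big(\theta\int_a^1\sup_{x\in H}|u_b(z+x)-u'_b(z'+x)|^2\,db\Big)^{1/2}. \tag{9}
$$

Let $\xi=\zeta-z$ and $\xi'=\zeta'-z'$ be the displacements of the two solutions of (8), driven by a Brownian motion $W$. The process

$$
h_b=\sigma^{-1}\big[B_b(u_b(z+\xi_b))-B_b(u'_b(z'+\xi_b))\big]
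$$

is adapted and bounded in $V$. Moreover $\xi$ solves the equation of $\xi'$ with $W$ replaced by $W+\int_a^\cdot h$. By Girsanov's theorem [10, Theorem 10.14], the law of $\xi'_1$ is the law of $\xi_1$ under the density

$$
R=\exp\Big(-\int_a^1\langle h_b,dW_b\rangle-\frac12\int_a^1|h_b|^2\,db\Big).
$$

Let $f(x)=G(z+x)-G(z)$. Both $\|\xi_1\|_H$ and $\|\xi'_1\|_H$ are at most $L+\sigma$, so $\|f(\xi_1)\|\le K$ and $\|f(\xi_1)\sqrt R\|\le K$. Factor $1-R=(1+\sqrt R)(1-\sqrt R)$ and use $\sqrt R\ge1+\frac12\log R$. The Cauchy–Schwarz inequality gives

$$
|\mathbb Ef(\xi_1)-\mathbb Ef(\xi'_1)|\le2K\big(2-2\mathbb E\sqrt R\big)^{1/2}\le2K\Big(\frac12\,\mathbb E\int_a^1|h_b|^2\,db\Big)^{1/2}.
$$

Together with $|G(z+\xi'_1)-G(z'+\xi'_1)|\le L|z-z'|_H$, this proves (9).

Let $\mathcal U$ be the set of Borel maps $u$ such that $|u_a-G|\le K$ and $u_a$ is $M_a$-Lipschitz, where $M_a^2=2L^2e^{2\theta(1-a)}$. It contains $G$, and it is complete for the distance

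$$
\sup_{a,z}e^{-\theta(1-a)}|u_a(z)-u'_a(z)|.
$$

For $u\in\mathcal U$, the map $\mathcal Tu$ is continuous and lies within $K$ of $G$. By (9) with $u'=u$, the squared Lipschitz constant of $(\mathcal Tu)_a$ is at most $2L^2+2\theta\int_a^1M_b^2\,db=M_a^2$. So $\mathcal T$ maps $\mathcal U$ to itself. By (9) with $z'=z$, it is a contraction of ratio $1/\sqrt2$. ∎

Let $\zeta^{a,z,w}$ solve (8) with $u=U$, and put $\Psi_a(z,w)=G(\zeta^{a,z,w}_1)$. This is the outcome when the ranks below $a$ contribute $z$ and the faster ranks play in equilibrium. It depends on $w$ only through the increments after $a$. By construction,

$$
U_a(z)=\mathbb E\,\Psi_a(z,W). \tag{10}
$$

Gronwall's lemma gives two deterministic estimates. The first is

$$
|\Psi_a(z,w)-\Psi_a(z',w')|\le C|z-z'|_H+C\sup_{s\ge a}|(w-w')_s-(w-w')_a|_H. \tag{11}
$$

The second concerns any path $x_s=\int_0^s\beta_b\,db+\sigma w_s$ with $\beta$ bounded in $V$:

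$$
\sup_{s\ge a}|x_s-\zeta_s^{a,x_a,w}|_H+|G(x_1)-\Psi_a(x_a,w)|\le C\int_a^1|\beta_b-B_b(U_b(x_b))|\,db. \tag{12}
$$

*Proof of Theorem 3.1.* For a bounded progressively measurable $\beta$, define

$$
Z^\beta_a=\int_0^a\beta_b\,db+\sigma W_a,\qquad Y^\beta_a=\mathbb E[G(Z^\beta_1)\mid\mathcal G_a],\qquad d_a=\|\beta_a-B_a(U_a(Z^\beta_a))\|.
$$

The increments of $W$ after $a$ are independent of $\mathcal G_a$. Hence (10) gives $\mathbb E[\Psi_a(Z^\beta_a,W)\mid\mathcal G_a]=U_a(Z^\beta_a)$, and (12) yields

$$
\|Y^\beta_a-U_a(Z^\beta_a)\|\le C\int_a^1d_b\,db. \tag{13}
$$

Set $Z=\zeta^{0,0,W}$ and $Y_a=U_a(Z_a)$. For $\beta_a=B_a(Y_a)$ we have $Z^\beta=Z$ and $d=0$. So (13) shows that $(Z,Y)$ solves (5).

For general $\beta$, (13) gives $d_a\le\|\beta_a-B_a(Y^\beta_a)\|+C\int_a^1d_b\,db$. Estimate (12) at rank 0 gives $\|\beta_a-B_a(Y_a)\|\le d_a+C\int_0^1d_b\,db$. By Gronwall's lemma, run backward from $a=1$,

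$$
\int_0^1\|\beta_a-B_a(Y_a)\|\,da\le C\int_0^1\|\beta_a-B_a(Y^\beta_a)\|\,da. \tag{14}
$$

If $(Z',Y')$ solves (5), the right-hand side vanishes for $\beta_a=B_a(Y'_a)$. Thus $Z'=Z$, and then $Y'=Y$. ∎

### 3.2 What one agent sees

By (6), $\|G(z_n)\|\le C$. Forecasts are convex combinations of initial beliefs and observations, so $\|y^a_n\|\le C$ for all $a$ and $n$. This bound and adaptedness are all that we use about the initial beliefs. After a shift of the days, it is therefore enough to prove (7) for $n_0=0$.

Put $\delta=1/\log N_0$ and fix a rank $a$. Write $\pi_j=\pi^a_j$, and define

$$
\tau_{k,l}=\sum_{j=k}^{l-1}\pi_j,\qquad
z^a_n=\int_0^aB_b(y^b_n)\,db+\sigma W^n_a,\qquad
\eta_n=\Psi_a(z^a_n,W^n)-U_a(z^a_n).
$$

Thus $\tau_{k,l}$ is the time from day $k$ to day $l$ in units of the agent's memory. The variable $z^a_n$ is the slow part of the mean field, and $\eta_n$ is the fluctuation caused by the fast noise. By (10) and (11), $\|\eta_n\|\le C$.

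Assumption 3 gives $\pi_j\le Le^{-(1-a)/\delta}$, and also

$$
\sum_{j=k}^{l-1}\lambda^b_j\le Le^{-(a-b)/\delta}\,\tau_{k,l}\quad(b\le a),\qquad
\sum_{j=k}^{l-1}\lambda^b_j\ge L^{-1}e^{(b-a)/\delta}\,\tau_{k,l}\quad(b\ge a). \tag{15}
$$

**Lemma 3.4.** *For $k<l$,*

$$
\|z^a_l-z^a_k\|_H^2\le C\delta\,\tau_{k,l},\qquad\|\mathbb E_k\eta_l\|^2\le C\delta\big(\tau_{k,l}+\tau_{k,l}^{-1/4}\big).
$$

*Proof.* Let $\tau=\tau_{k,l}$ and $r_b=\prod_{j=k}^{l-1}(1-\lambda^b_j)$. Iterating (4) gives

$$
dW^l_b=r_b\,dW^k_b+\sqrt{1-r_b^2}\;d\widehat W_b,
$$

where $\widehat W$ is a Brownian motion independent of $\mathcal F_k$. By (15),

$$
\|W^l_a-W^k_a\|_H^2\le2\int_0^a(1-r_b)\,db\le2L\delta\tau.
$$

For $b\le a$ we also have $\|y^b_l-y^b_k\|\le C\sum_{j=k}^{l-1}\pi^b_j\le Ce^{-(a-b)/\delta}\tau$. Since $B_b$ is bounded and Lipschitz, the integral term of $z^a$ changes by at most $C\min(1,\delta\tau)\le C\sqrt{\delta\tau}$. This proves the first estimate.

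Next, $r_b^2+(1-\sqrt{1-r_b^2})^2\le2r_b^2$. By Doob's inequality, (15) and the bound $e^{-x}\le x^{-1/4}$,

$$
\mathbb E\sup_{s\ge a}|(W^l-\widehat W)_s-(W^l-\widehat W)_a|_H^2
\le8\int_a^1r_b^2\,db
\le8\int_a^1\Big(\frac L\tau\Big)^{1/4}e^{-(b-a)/(4\delta)}\,db
\le C\delta\tau^{-1/4}.
$$

Let $\widehat\eta=\Psi_a(z^a_k,\widehat W)-U_a(z^a_k)$. Since $z^a_k$ is $\mathcal F_k$-measurable, (10) gives $\mathbb E_k\widehat\eta=0$. Hence $\|\mathbb E_k\eta_l\|\le\|\eta_l-\widehat\eta\|$. The second estimate now follows from (11) and the Lipschitz bound on $U_a$. ∎

The forecast of day $n$ gives to day $l<n$ the weight

$$
p_{l,n}=\pi_l\prod_{j=l+1}^{n-1}(1-\pi_j).
$$

We have $p_{l,n}\le\pi_l$ and $\sum_lp_{l,n}=1-\prod_{j<n}(1-\pi_j)\le1$. Let

$$
\chi(a)=\sqrt\delta+e^{-(1-a)/(4\delta)},\qquad\text{so that}\qquad\int_0^1\chi^2\le6\delta.
$$

The next lemma shows that these weights average out the fast fluctuation. Its proof uses the decomposition behind McLeish's inequality [26].

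**Lemma 3.5.** *For every $n$, $\big\|\sum_{l<n}p_{l,n}\eta_l\big\|\le C\chi(a)$.*

*Proof.* Write $p_l=p_{l,n}$. Let $\Pi_0=\mathbb E_0$ and $\Pi_k=\mathbb E_k-\mathbb E_{k-1}$ for $k\ge1$. These projections are mutually orthogonal, and $\eta_l=\sum_{k\le l}\Pi_k\eta_l$.

For $k\le l$ set $g_{k,l}=\min(1,\tau_{k,l+1})^{1/2}$. Since $p_l\le\tau_{k,l+1}-\tau_{k,l}$,

$$
\sum_{l\ge k}\frac{p_l}{g_{k,l}}\le1+\int_0^1u^{-1/2}\,du=3.
$$

Orthogonality and the Cauchy–Schwarz inequality give

$$
\Big\|\sum_lp_l\eta_l\Big\|^2=\sum_k\Big\|\sum_{l\ge k}p_l\Pi_k\eta_l\Big\|^2\le3\sum_lp_l\sum_{k\le l}g_{k,l}\|\Pi_k\eta_l\|^2. \tag{16}
$$

Fix $l$. For $u\in(0,1)$, let $k(u)$ be the largest $k\le l$ with $\tau_{k,l+1}>u$. The inner sum in (16) equals

$$
\int_0^1\|\mathbb E_{k(u)}\eta_l\|^2\,\frac{du}{2\sqrt u},
$$

where the integrand is zero if no such $k$ exists.

The range $u\le2\pi_l$ contributes at most $C\sqrt{\pi_l}$. If $u>2\pi_l$, then $k(u)<l$ and $u/2\le\tau_{k(u),l}\le2$. Lemma 3.4 then gives $\|\mathbb E_{k(u)}\eta_l\|^2\le C\delta u^{-1/4}$, so this range contributes at most $C\delta$. Finally $\delta+\sqrt{\pi_l}\le C\chi(a)^2$. ∎

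### 3.3 From the fastest agents to the slowest

*Proof of Theorem 3.2.* Define

$$
e_n(a)=\|y^a_n-U_a(z^a_n)\|,\qquad\rho_n=\prod_{j<n}\Big(1-\frac{\lambda^0_j}{2L}\Big).
$$

Unrolling (6) gives

$$
\begin{aligned}
y^a_n-U_a(z^a_n)={}&\prod_{j<n}(1-\pi_j)\,\big(y^a_0-U_a(z^a_n)\big)+\sum_lp_{l,n}\,\eta_l+\sum_lp_{l,n}\,\varepsilon^a_{l+1}\\
&+\sum_lp_{l,n}\big(U_a(z^a_l)-U_a(z^a_n)\big)+\sum_lp_{l,n}\big(G(z_l)-\Psi_a(z^a_l,W^l)\big).
\end{aligned}
$$

We bound the norms of the five terms in turn.

- The first is at most $C\rho_n$, because $\pi_j\ge\lambda^0_j/L$.
- The second is at most $C\chi(a)$, by Lemma 3.5.
- In the third, split each error into its conditional mean and a martingale increment. This gives the bound $\varepsilon+L(\sum_lp_{l,n}^2)^{1/2}\le\varepsilon+C\chi(a)$.
- For the fourth, note that $\sum_lp_{l,n}\tau_{l,n}=\sum_{j<n}\pi_j\sum_{l\le j}p_{l,n}\le\sum_{j<n}p_{j,n}\le1$. Lemma 3.4 and the Cauchy–Schwarz inequality give the bound $C\sqrt\delta$.
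- For the fifth, apply (12) to the path $s\mapsto z^s_l$. No adaptedness in $s$ is needed, and we get the bound $C\sum_lp_{l,n}\int_a^1e_l(b)\,db$.

Thus, for a constant $C_1$ depending only on $L$ and $\sigma$,

$$
e_n(a)\le C_1\Big[\rho_n+\chi(a)+\varepsilon+\sum_{l<n}p_{l,n}\int_a^1e_l(b)\,db\Big]. \tag{17}
$$

Only faster ranks appear on the right. This triangular form replaces the smallness assumption of [6].

Let $s_n=\sum_{l<n}p_{l,n}\rho_l$. Then $s_n\le2\rho_n$ by induction, since $s_0=0$ and

$$
s_{n+1}=(1-\pi_n)s_n+\pi_n\rho_n\le(2-\pi_n)\rho_n\le2\rho_{n+1}.
$$

Let $f$ solve $f(a)=C_1\big(\chi(a)+\varepsilon+\int_a^1f\big)$. By Gronwall's lemma, $f(a)\le C(\chi(a)+\sqrt\delta+\varepsilon)$. We claim that

$$
e_n(a)\le C_1\rho_ne^{2C_1(1-a)}+f(a).
$$

Indeed, if this holds for all $l<n$ and all ranks, the right-hand side of (17) is at most

$$
C_1\rho_n+\tfrac12C_1s_n\big(e^{2C_1(1-a)}-1\big)+f(a),
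$$

which gives the claim for $n$. It follows that $(\int_0^1e_n^2)^{1/2}\le C(\rho_n+\sqrt\delta+\varepsilon)$.

Finally, $Z^n=\zeta^{0,0,W^n}$, so (12) at rank 0 gives $\|z^a_n-Z^n_a\|_H\le C\int_0^1e_n$. Therefore

$$
\|y^a_n-Y^n_a\|\le e_n(a)+C\int_0^1e_n,\qquad\|z_n-Z^n_1\|\le L\int_0^1\|y^a_n-Y^n_a\|\,da.
$$

This proves (7). ∎

**Remark 3.6.** In finite dimension the theorem also covers discontinuous couplings, such as a fire sale threshold, when an independent daily shock is present. Suppose that the agents observe $G_0(z_n+\xi_{n+1})$, with $G_0$ bounded and Borel and with fresh i.i.d. nondegenerate Gaussian vectors $\xi_{n+1}$. Then $G=\mathbb E\,G_0(\cdot+\xi_1)$ is Lipschitz, and the difference is a bounded unbiased error.

## 4 Vanishing Noise and the Selection of a Nash Equilibrium

So far we have not used that $B$ comes from an optimization. We now add:

5. $B_a=B=\nabla\Phi$ for all $a$, with $\Phi:V\to\mathbb R$ convex.

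The function $\Phi$ is the value of an agent whose reward is linear in the forecast. Let $c$ be its convex conjugate. It is lower semicontinuous, bounded below, and infinite outside the ball of radius $L$. By standard duality [2, Theorem 18.15], $c$ is $1/L$-strongly convex, $B(y)$ is the unique maximizer of $\langle y,\beta\rangle-c(\beta)$, and

$$
\langle y-y',B(y)-B(y')\rangle\ge L^{-1}|B(y)-B(y')|^2.
$$

In the *noiseless game*, playing $\beta$ against the mean field $m$ earns $\langle G(m),\beta\rangle-c(\beta)$. A Nash equilibrium is a fixed point $m=B(G(m))$. One exists by Schauder's theorem, since $V$ embeds compactly in $H$.

We write $m^\sigma=\int_0^1B(Y_a)\,da$ for the aggregate action in the nested equilibrium, so that $Z_1=m^\sigma+\sigma W_1$.

**Theorem 4.1.** *Let Assumptions 1, 2 and 5 hold.*

*(i) (All games.) Suppose that each rank $a$ plays $B(Y_a)$ in the noiseless game. Then no $\mathcal G_a$-measurable deviation gains more than $L^3\sigma^2/2$ in expectation.*

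*(ii) (Monotone games.) Suppose that, for some $\kappa_0>0$ and some continuous quadratic form $\Gamma\ge0$,*

$$
\begin{aligned}
\langle y-y',B(y)-B(y')\rangle&\ge\kappa_0|B(y)-B(y')|^2+\Gamma(B(y)-B(y')),\\
\langle G(m)-G(m'),m-m'\rangle&\le\Gamma(m-m'),
\end{aligned}
$$

*for all $y,y'\in V$ and all $m,m'$ in the closed convex hull of $B(V)$. Then the Nash equilibrium $m^*$ is unique, and*

$$
\Big(\int_0^1\|B(Y_a)-m^*\|^2\,da\Big)^{1/2}\le\frac{\mathrm{Lip}(G)}{\kappa_0}\,\sigma.
$$

*(iii) (Potential games.) Suppose that $G=\nabla F$ on $V$, and let $\mathcal P=F-c$. Then $\mathcal P$ attains its maximum, its maximizers are Nash equilibria, and*

$$
\mathbb E\,\mathcal P(m^\sigma)\ge\max\mathcal P-2L^2\sigma.
$$

*If the maximizer $m^*$ is unique, then $\sup_a\|B(Y_a)-m^*\|\to0$ as $\sigma\to0$.*

The Lasry–Lions condition is the case $\Gamma=0$, $\kappa_0=1/L$ of (ii). No concavity of $\mathcal P$ is assumed in (iii).

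Take growing horizons and $\varepsilon=0$. In case (ii), and in case (iii) with a unique maximizer, Theorems 3.2 and 4.1 together give

$$
\lim_{\sigma\to0}\ \limsup_{n\to\infty}\int_0^1\|B(y^a_n)-m^*\|^2\,da=0,
$$

whatever the bounded initial beliefs.

*Proof.* (i) Let $\widetilde Y=\mathbb E[G(m^\sigma)\mid\mathcal G_a]$. Then $\|\widetilde Y-Y_a\|\le L\sigma$. The best deviation gains

$$
\mathbb E\big[\Phi(\widetilde Y)-\Phi(Y_a)-\langle\widetilde Y-Y_a,B(Y_a)\rangle\big]\le\frac L2\|\widetilde Y-Y_a\|^2.
$$

(ii) Let $m^*$ be any Nash equilibrium, and let $I$ be the left-hand side of the estimate. Using Jensen's inequality for $\Gamma$, and then the $\mathcal G_a$-measurability of $B(Y_a)$, we obtain

$$
\begin{aligned}
\kappa_0I^2+\mathbb E\,\Gamma(m^\sigma-m^*)&\le\mathbb E\int_0^1\langle Y_a-G(m^*),B(Y_a)-m^*\rangle\,da\\
&=\mathbb E\langle G(m^\sigma+\sigma W_1)-G(m^*),m^\sigma-m^*\rangle\\
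&\le\mathbb E\,\Gamma(m^\sigma-m^*)+\mathrm{Lip}(G)\,\sigma I.
\end{aligned}
$$

This gives the estimate. Since it holds for every $\sigma>0$, the equilibrium is unique.

(iii) For $w\in H$ and $m\in V$, set $F_w(m)=\int_0^1\langle G(w+tm),m\rangle\,dt$. When $w\in V$ this equals $F(w+m)-F(w)$. By density, for all $w\in H$ and $m,v\in V$,

$$
F_w(m+v)\ge F_w(m)+\langle G(w+m),v\rangle-\frac L2|v|^2. \tag{18}
$$

Weakly convergent sequences of $V$ converge in $H$, so $F=F(0)+F_0$ is weakly sequentially continuous. Hence $\mathcal P$ attains its maximum. At a maximizer $m$ we have $G(m)\in\partial c(m)$, that is, $m=B(G(m))$.

We now show that $B(Y)$ maximizes

$$
\mathcal J(\beta)=\mathbb E\Big[F_{\sigma W_1}\Big(\int_0^1\beta_a\,da\Big)-\int_0^1c(\beta_a)\,da\Big]
$$

over progressively measurable $\beta$ with $|\beta|\le L$. The supremum is finite. Given $\beta$ with $\mathcal J(\beta)$ finite, put $\widehat\beta=B(Y^\beta)$ and $\Delta^2=\int_0^1\|\widehat\beta_a-\beta_a\|^2\,da$. For $t\in(0,1]$, inequality (18) and the strong convexity of $c$ give

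$$
\begin{aligned}
\mathcal J(\beta+t(\widehat\beta-\beta))-\mathcal J(\beta)
&\ge t\,\mathbb E\int_0^1\big[\langle Y^\beta_a,\widehat\beta_a-\beta_a\rangle-c(\widehat\beta_a)+c(\beta_a)\big]\,da-\frac L2t^2\Delta^2\\
&\ge\Big(\frac t{2L}-\frac{Lt^2}2\Big)\Delta^2.
\end{aligned}
$$

With $t=1/(2L^2)$, this shows that $\Delta\to0$ along any maximizing sequence. By (14), such a sequence converges to $B(Y)$, almost everywhere along a subsequence. Dominated convergence for the first term of $\mathcal J$ and Fatou's lemma for the second show that $B(Y)$ is a maximizer.

Compare $B(Y)$ with a constant process equal to a maximizer of $\mathcal P$. We have $c(m^\sigma)\le\int_0^1c(B(Y_a))\,da$, and $|F_w(m)-F_0(m)|\le L^2|w|_H$ for $|m|\le L$. The stated inequality follows.

If the maximizer $m^*$ is unique, every maximizing sequence of $\mathcal P$ converges to it weakly in $V$, hence in $H$. So $m^\sigma\to m^*$ in $H$ in probability, and in $L^2$ by boundedness. Then

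$$
\sup_a\|Y_a-G(m^*)\|\le\|G(Z_1)-G(m^*)\|\to0,
$$

and we conclude by applying $B$. ∎

## 5 The Role of Each Ingredient

**Proposition 5.1.**

*(i) (One time scale.) Consider the trading model without speed limit, as in [6], with identical traders and the common weight $1/(n+2)$. There are parameters for which two markets with the same noise and arbitrarily close initial forecasts drift apart without bound.*

*(ii) (Noise without memory.) Take growing horizons, but replace the $W^n_1$ by independent standard Gaussian variables. There is a game in which, with probability tending to 1 as $\sigma\to0$, two crowds with different initial beliefs stay apart forever.*

*(iii) (Unstable Nash equilibrium.) There is a game satisfying Assumptions 1, 2 and 5 whose only Nash equilibrium is unstable for (6) with $\sigma=0$ and no errors, for all weights such that $\sum_n\pi^a_n=\infty$ for every $a$.*

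*(iv) (Optimal rate.) The order $(\log N)^{-1/2}$ in (7) cannot be improved.*

*Proof.* (i) Let $x>0$ solve $xe^x=3\pi/2$. Take $\phi=0$, $A=\kappa x/T$ and $\gamma=(x+3\pi i/2)/T$. Then $\kappa\gamma+A(e^{\gamma T}-1)=0$.

A perturbation $y$ of the forecast changes the schedule by the solution $\nu$ of $2\kappa\nu=y-2A\int_0^T\nu$. For $y=G(e^{-\gamma\,\cdot})$, the identity above gives $\nu_t=\Lambda e^{-\gamma t}$, with $\Lambda=\alpha/(2\kappa\gamma)$. So $y$ is an eigenfunction of the linear part of $G\circ B$, with the non-real eigenvalue $\Lambda$.

For large $\alpha$ we have $\operatorname{Re}\Lambda>1$. On day $n$ this mode is multiplied by $1+(\Lambda-1)/(n+2)$, and the product of the moduli diverges. It remains to take for the initial difference a small multiple of $\operatorname{Re}y$.

(ii) Take $V=H=\mathbb R$, $G(z)=z$, $B(y)=\max(-1,\min(1,8y))$, $\pi^a_n=(n+3)^{a-1}$ and no errors. Let $\xi_n$ be the independent shocks and $\bar\xi^a_n=\sum_lp_{l,n}\xi_l$.

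Since $1/\pi^a_{l+1}-1/\pi^a_l\le1$, the weights $p_{l,n}$ are nondecreasing in $l$. So for $a\le3/4$ the variance of $\bar\xi^a_n$ is at most $(n+2)^{-1/4}$. By Markov's inequality, the set $\{a\le3/4:\sigma|\bar\xi^a_n|>1/8\}$ has measure above $1/8$ with probability at most

$$
12\exp\big(-(n+2)^{1/4}/(128\sigma^2)\big).
$$

The sum of these probabilities over $n$ tends to 0 with $\sigma$.

Start from $y^a_0=1$ and exclude these events. If the aggregate action was at least $1/4$ before day $n$, then $y^a_n\ge1/4-\sigma|\bar\xi^a_n|$. A mass of at least $5/8$ therefore plays 1, and the aggregate action is again at least $1/4$. By symmetry, it stays at most $-1/4$ when $y^a_0=-1$.

(iii) Take $V=\mathbb R^2=\mathbb C$, and let $B$ be the projection on the disc of radius 2. Let $G(z)=z+e^{i\vartheta(|z|)}z$, where $\vartheta$ is smooth, equal to 0 on $[0,1/2]$ and to $\pi$ on $[1,\infty)$. Then $|G|\le2$, and 0 is the only Nash equilibrium.

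Start from any common belief $y_0\in(0,1/2]$, and suppose that $|z_n|\le1/2$ for all $n$. Then $G(z_n)=2z_n$, and all beliefs stay in $[y_0,1]$. For every $a$ we have $\liminf_ny^a_n\ge2\liminf_nz_n$. Fatou's lemma gives $\liminf z_n\ge2\liminf z_n\ge2y_0$, which is impossible.

(iv) Take $V=H=\mathbb R$, $B=0$, $G(z)=z$, $y^a_0=0$, no errors, and $\pi^a=\lambda^a=N^{a-1}$. Then $Y^n_a=\sigma W^n_a$. Let $\delta=1/\log N$ and $a\le1-\delta$. The variable $W^{n-1}_{a+\delta}-W^{n-1}_a$ has variance $\delta$. As $n\to\infty$, its covariance with $y^a_n-Y^n_a$ tends to

$$
\sigma\int_a^{a+\delta}\frac{\lambda^a}{1-(1-\lambda^a)(1-\lambda^b)}\,db\ge\frac{\sigma\delta}{1+e}.
$$

Hence $\liminf_n\|y^a_n-Y^n_a\|\ge\sigma\sqrt\delta/(1+e)$. ∎

## 6 Conclusion

Agents who only average past observations can reach a uniquely determined equilibrium in games with no monotonicity, potential or weak interaction. Under Assumptions 1 and 2, it suffices that their memories cover a widening range of time scales and that a small Gaussian noise covers the same range. The dispersion of memories turns learning into a forward-backward system indexed by horizon, and the noise makes this system well posed.

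Three questions remain open. We do not know the true dependence of the constant in (7) on $\sigma$; our proof gives a tower of exponentials in $1/\sigma^2$. We need a Lipschitz best response, which can fail in the nonconvex games with degenerate diffusion of [6, Section 5]. Finally, our traders do not revise their forecasts during the day.

## Appendix A. Proof of Proposition 2.1

Let $V=L^2(0,T)$, and let $H$ be its completion for

$$
|z|_H^2=\frac2{T^2}\int_0^T\Big(\int_t^Tz(s)\,ds\Big)^2dt.
$$

The embedding has squared Hilbert–Schmidt norm $2T^{-2}\int_0^T(T-t)\,dt=1$. The map $G$ extends to $H$ with $\mathrm{Lip}(G)=\alpha T/\sqrt2$. The observation in (3) is $G(z_n)+\sigma_0(\mathsf W^n_T-\mathsf W^n_\cdot)$. We let $\mathsf W^n$ enter the filtration at step $n+1$, so that Assumption 4 holds with $\varepsilon=0$.

Fix a type, and let $\nu,\nu'$ be its optimal schedules against $y,y'$. Adding the two first order inequalities for (2) gives

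$$
\langle y-y',\nu-\nu'\rangle\ge2\kappa|\nu-\nu'|^2+2A\Big(\int_0^T(\nu-\nu')\Big)^2. \tag{19}
$$

The optimal schedule is thus $1/(2\kappa)$-Lipschitz and bounded by $\bar\nu\sqrt T$. It is the gradient of the convex value function, which we normalize to vanish at $y=0$. Averaging over types gives Assumptions 1 and 5. Theorems 3.1 and 3.2 then prove the first claim.

Let $\Gamma(v)=\frac\alpha2(\int_0^Tv)^2$. Then $\langle G(v),v\rangle=\Gamma(v)$. If $4A\ge\alpha$ for all types, (19) and Jensen's inequality give the hypothesis of Theorem 4.1(ii) with $\kappa_0=2\kappa$. The second claim follows. ∎

## Appendix B. Second order mean field games

We check that the assumptions do not require convexity in the state. We use the weak formulation, as in [8].

**The agent's problem.** Let $X$ be a standard Brownian motion on $\mathbb T^d$ with initial law $m_0$. A control $\nu$ is a process, progressively measurable for $X$, with values in a compact convex subset of $\mathbb R^d$. Under the associated Girsanov measure $\mathbb P^\nu$, the process $X$ has drift $\nu$.

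Let $\psi(x,v)$ be continuous and affine in $v$, with values in a separable Hilbert space $\mathcal E$. Put $V=L^2(0,T;\mathcal E)$ and $\beta(\nu)_t=\mathbb E^\nu\psi(X_t,\nu_t)$. The agent maximizes

$$
J_y(\nu)=\langle y,\beta(\nu)\rangle-\mathbb E^\nu\int_0^T\ell(X_t,\nu_t)\,dt,
$$

where $\ell$ is continuous and uniformly strongly convex in its second variable.

Set $h_t(v,q)=\langle y_t,\psi(X_t,v)\rangle-\ell(X_t,v)+q\cdot v$. The backward equation

$$
R_t=\int_t^T\max_vh_s(v,q_s)\,ds-\int_t^Tq_s\cdot dX_s
$$

has a Lipschitz driver, hence a square integrable solution $(R,q)$. Let $\nu^y_t$ maximize $h_t(\cdot,q_t)$. Taking expectations under $\mathbb P^\nu$ gives, for some $c_0>0$ independent of $y$,

$$
J_y(\nu^y)-J_y(\nu)=\mathbb E^\nu\int_0^T\big[h_t(\nu^y_t,q_t)-h_t(\nu_t,q_t)\big]\,dt\ge c_0\,\mathbb E^\nu\int_0^T|\nu_t-\nu^y_t|^2\,dt.
$$

By Pinsker's inequality, the last expectation also bounds the squared total variation distance between $\mathbb P^\nu$ and $\mathbb P^{\nu^y}$. With $B(y)=\beta(\nu^y)$, we deduce that

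$$
J_y(\nu^y)-J_y(\nu)\ge c_1|\beta(\nu)-B(y)|^2
$$

for some $c_1>0$. Adding this inequality for two forecasts gives $2c_1|B(y)-B(y')|^2\le\langle y-y',B(y)-B(y')\rangle$. Thus $B$ is bounded and Lipschitz. It is a continuous selection of subgradients of the convex function $\Phi(y)=\max J_y$, so $B=\nabla\Phi$. Assumptions 1 and 5 hold.

**The usual couplings.** Take $\mathcal E=H^{-s}(\mathbb T^d)$ with $s>2+d/2$, and $\psi(x,v)=\frac12\Delta\delta_x-\operatorname{div}(v\,\delta_x)$. Then $\beta(\nu)$ is the time derivative of the law of $X_t$. Put $m^z_t=m_0+\int_0^tz$. For $r>s+d/2$, let $H$ be the completion of $V$ for a multiple of the squared norm

$$
\int_0^T|m^z_t-m_0|_{H^{-r}}^2\,dt+|m^z_T-m_0|_{H^{-r}}^2.
$$

The embedding of $V$ in $H$ is Hilbert–Schmidt. After an integration by parts in time, running and terminal costs $f(m_t)(x)$ and $g(m_T)(x)$ correspond to

$$
G(z)_t=-\mathcal R\Big(\int_t^Tf(m^z_u)\,du+g(m^z_T)\Big),
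$$

where $\mathcal R:H^s\to H^{-s}$ is the Riesz isometry. Assumption 2 therefore holds whenever $f$ and $g$ are Lipschitz from $H^{-r}$ to $H^s$. An example is $f(m)=\varrho_1*\varphi(\varrho_2*m)$, with arbitrary smooth kernels $\varrho_1,\varrho_2$ and an arbitrary Lipschitz function $\varphi$.
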